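# Variable Selection via Correlation: a Natural Drop-Out Approach to Arbitrary Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how dependence among covariates governs the cost of variable selection when the regression function is an arbitrary continuous function of $s$ out of $p$ bounded variables. For every well conditioned Gaussian copula design, we give a method that has the oracle property with $O(\log p)$ observations and uses $O(np(N\log p)^s)$ operations. Here $N$ is the largest number of variables whose pairwise correlations are below a small constant. On the same design, every statistical query algorithm needs of order $N^s$ queries. Exhaustive search is thus unavoidable over the nearly uncorrelated variables, and only over them. For equicorrelated designs and pervasive factor models $N$ is bounded, so interactions of every order are found in time nearly linear in $p$. No hierarchy, marginal signal or genericity is assumed, and the design and the noise law are unknown.

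## 1. Introduction

Fast methods for nonparametric variable selection usually require each relevant variable to reveal itself through a main effect, a low order moment or a hierarchy of interactions (Fan et al., 2011; Ruan et al., 2021; Du et al., 2025). Ye & Sun (2018) sought a method without such requirements for $p=\exp(n^l)$. They fit a penalized neural network and record the loss caused by dropping out each input. Their oracle property concerns a global minimizer of a nonconvex objective, so it leaves open whether selection without structure is computationally possible.

For independent covariates there is strong evidence that it is not. A function such as $\cos(2\pi\sum_{j\in S}x_j)$ behaves like a parity, and its support cannot be found with many fewer than $p^{|S|}$ statistical queries. However, the simulated covariates of Ye & Sun are equicorrelated, and their theory assumes bounded covariates and independent noise. We show that these three features together remove the obstruction for every continuous regression function.

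The reason is that a correlated design performs the drop-out itself. In a fraction of the observations that does not shrink with $p$, almost all variables lie near one end of their range. If the regression function takes an unusual value at such an observation, one of the few remaining variables must be relevant. We detect this with a statistic called the *drop-out leverage*. We then extend the method to all well conditioned Gaussian copulas and prove a lower bound for each of them.

## 2. Problem Formulation

We observe $n$ i.i.d. copies of $(\boldsymbol x,y)$, where $y=f^*(\boldsymbol x)+\varepsilon$, $\boldsymbol x\in[0,1]^p$ and $p\ge2$. Let $S$ be the set of variables on which $f^*$ depends, and let $s\in\{1,\dots,p\}$ be a known bound on $|S|$. The goal is to find $S$. We write $\mathbb P$ and $\mathbb P_n$ for population and sample means, and $C$ for universal constants. The loss from using only the variables in $T$ is
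$$R(T)=E\,\mathrm{Var}(f^*(\boldsymbol x)\mid \boldsymbol x_T).$$

Split $[0,1]$ into $m\ge2$ consecutive intervals $I_1,\dots,I_m$ of equal length. A *$T$-cell* is a set $\{\boldsymbol x:x_j\in I_{l_j}\text{ for all }j\in T\}$. A *pattern* is a set $J$ of variables together with an end interval $O_j\in\{I_1,I_m\}$ for each $j\in J$. Variable $j$ is *dropped out* when $x_j\in O_j$, and we put $B_j=1\{x_j\notin O_j\}$.

## 3. The Proposed Method

Given the variables found so far, the method produces a list of $O(\log p)$ candidates for the next one. It explores the resulting tree and returns its best node. The tuning parameters are $m$, an integer $k\ge1$, and $\delta,\gamma\in(0,1]$. They determine
$$\alpha=\frac1{540ks^3},\qquad \tau=\frac\gamma2\Big(\frac{\sqrt\delta}{30k}\Big)^{2k},\qquad M=\Big\lfloor\frac{s\log p}{\alpha}\Big\rfloor+1 .$$

### 3.1. Drop-Out Leverage

Let $\pi$ be a probability vector on the variables of a pattern. The weight
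$$q_\pi(\boldsymbol x)=\Big(1-\frac1{4\alpha}\sum_j\pi_jB_j\Big)_+$$
retains the observations in which almost all variables, as measured by $\pi$, are dropped out. Transform the response into
$$\psi(y)=\big(1,\ \cos(ly/k),\ \sin(ly/k):\ l=1,\dots,k\big)\in\mathbb R^{2k+1}.$$
For a cell $D$, define
$$\hat v_j=\mathbb P_n[\psi(y)\,q_\pi1_DB_j],\qquad G=\sum_j\pi_j\hat v_j\hat v_j^T+\frac{\alpha\tau^2}{4}I,\qquad \ell_j=\hat v_j^TG^{-1}\hat v_j .$$
We call $\ell_j$ the drop-out leverage of variable $j$.

### 3.2. Greedy Reweighting Algorithm

**Algorithm 1** Candidate List (input: a pattern and $T\subseteq J$)

1. Among the $T$-cells with $\mathbb P_n(D)\ge\gamma/2$, choose $D$ minimizing $|\mathbb P_n[e^{iy}1_D]|/\mathbb P_n(D)$. If there is none, return the empty list.
2. Start with an empty list, the pool $J\setminus T$, and weights $w_j=1$.
3. Repeat $M$ times, or until the pool is empty:
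   - Normalize the weights in the pool to a probability vector $\pi$.
   - If some $\pi_j>\alpha/s$, move one such $j$ from the pool to the list.
   - Otherwise, double $w_j$ for every $j$ in the pool with $\ell_j\ge6ks$.
4. Return the list.

**Algorithm 2** Selection (input: a collection of patterns)

1. For each pattern, grow a tree from the root $\emptyset$. A node $T$ with $|T|<s$ has the children $T\cup\{j\}$, for $j$ in the list returned by Algorithm 1.
2. Return a node $\hat S$ that maximizes $\hat H(T)-\delta|T|/(24s)$ over all the trees, where
$$\hat H(T)=\sum_{T\text{-cells }D}|\mathbb P_n[e^{iy}1_D]|.$$

### 3.3. Choice of Patterns

For positively correlated variables, the *lower pattern* suffices: $J$ contains all variables and every $O_j=I_1$.

In general, fix $\rho\in(0,1)$. Estimate latent correlations by $\hat\Sigma_{ij}=\sin(\frac\pi2\hat K_{ij})$, where $\hat K_{ij}$ averages $\mathrm{sign}\{(x_i-x_i')(x_j-x_j')\}$ over $\lfloor n/2\rfloor$ disjoint pairs of observations. Scan the variables once, and declare $j$ an *anchor* if $|\hat\Sigma_{ij}|<3\rho/4$ for all earlier anchors $i$.

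For each choice of anchors $i_1,\dots,i_s$, with repetition allowed, and of $a_1,\dots,a_s\in\{0,\dots,s\}$, put
$$\hat b_j=s^{-2}\sum_la_l\hat\Sigma_{j,i_l}.$$
The corresponding *anchor pattern* has $J=\{j:|\hat b_j|\ge\rho/(8s^2)\}$, with $O_j=I_1$ if $\hat b_j>0$ and $O_j=I_m$ otherwise.

## 4. Theory

The proofs are given in the supplementary material below.

### 4.1. Result for general designs

**Assumption 1:** $|f^*|\le1$. The noise is independent of $\boldsymbol x$, with $E\varepsilon=0$ and $E\varepsilon^2\le1$.

**Assumption 2:** On every $S$-cell, $f^*$ oscillates by at most $\omega$, where
$$\omega\le\frac{\sqrt\delta}{60\sqrt s},\qquad\Big(\frac{15\,\omega}{\sqrt\delta}\Big)^{2k}\le\frac\gamma4 .$$

**Assumption 3:** (Natural drop-out) One of the supplied patterns has $J\supseteq S$ and the following property. For every $S$-cell $D$ of positive probability there is a probability measure $Q$ such that $\gamma Q$ is bounded above by the law of $\boldsymbol x$, $Q(D)=1$, and $Q(B_j=1)\le\alpha$ for all $j\in J\setminus S$.

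**Assumption 4:** (Identifiability) $R(T)\ge\delta$ whenever $|T|\le s$ and $S\not\subseteq T$.

**Remark:** Assumption 3 says that, wherever the relevant variables lie, there is a subpopulation of mass $\gamma$ in which each irrelevant variable is usually dropped out. It involves no conditional independence, and the algorithm never identifies this subpopulation.

**Theorem 1:** Suppose Assumptions 1 and 2 hold, $\zeta\in(0,1)$, and
$$n\ge C\,s\,m^{2s}\alpha^{-4}\tau^{-2}\log(pmk/\zeta).$$
With probability at least $1-\zeta$, the following holds for all collections of patterns that satisfy Assumption 3. The output has $|\hat S|\le s$ and $R(\hat S)<\delta$. If Assumption 4 holds too, then $\hat S=S$. Algorithm 2 uses $O(k^3npM^s)$ arithmetic operations per pattern.

### 4.2. Result for Gaussian copula designs

**Assumption 5:** Each $x_j$ has a density at least $\kappa>0$ on $[0,1]$ and distribution function $F_j$. The variables $z_j=\Phi^{-1}(F_j(x_j))$ are jointly $N(0,\Sigma)$, with $\Sigma\succeq\kappa I$.

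Neither $\Sigma$ nor the $F_j$ are known. Let $N_\rho$ be the largest size of a set of variables with $|\Sigma_{ij}|<\rho$ for all distinct $i,j$ in the set. Lipschitz constants refer to the sup norm.

**Theorem 2:** (Oracle Property) Suppose Assumptions 1, 4 and 5 hold and $f^*$ is $L$-Lipschitz with $L\ge1$. Fix $\rho\in(0,1)$ and put $A=(2s/(\kappa\rho))^C$. With $m,k,\gamma$ chosen from $s,L,\delta,\kappa,\rho$ alone, each of the following holds with probability at least $1-\zeta$.

(a) For any $\Sigma$, if
$$n\ge\Big(\frac{2Ls}{\delta\kappa\rho}\Big)^{Cs^5/(\kappa\rho^2)}\log\frac p\zeta,$$
then the anchor patterns give $\hat S=S$ in at most $np\,(AN_\rho\log p)^s$ operations.

(b) If all entries of $\Sigma$ are at least $\rho$ and
$$n\ge\Big(\frac{2Ls}{\delta\kappa\rho}\Big)^{Cs/(\kappa\rho^2)}\log\frac p\zeta,$$
then the lower pattern gives $\hat S=S$ in at most $np\,(A\log p)^s$ operations.

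If $f^*$ is only continuous on the closed cube, both conclusions hold for $n\ge C'\log(p/\zeta)$. In that case $C'$, $A$ and the tuning depend only on $s,\delta,\kappa,\rho$ and the modulus of continuity.

For a fixed continuous $f^*$ and fixed marginals on $S$, Assumption 4 is automatic, with $\delta$ independent of $p$ and $\Sigma$ (Lemma 5). Hence $P(\hat S=S)\to1$ whenever $\log p=o(n)$.

The order of interaction may also grow. In case (b), let $\kappa,\rho,\theta>0$ and $l<1$ be fixed, let $\log p\le n^l$, and let $L$ and $1/\delta$ be polylogarithmic in $n$. Then $s$ may be a small multiple of $\log n/\log\log n$. Since $(\log p)^s\le(s/\theta)^sp^\theta$, the cost is $O(n^2p^{1+\theta})$.

The factor $N_\rho^s$ is necessary. A *statistical query algorithm* with tolerance $t$ adaptively submits functions $g(\boldsymbol x,y)\in[-1,1]$ and receives $\mathbb Pg$ up to an adversarial error of at most $t$ (Kearns, 1998). Constant tolerance is the accuracy that $O(\log p)$ observations provide for polynomially many fixed averages.

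**Theorem 3:** Take any design satisfying Assumption 5 with uniform marginals. Let $t\in(0,1]$, $\rho=t^2/(110s)$ and $\varepsilon\sim N(0,1)$. The functions $f_S=\cos(2\pi\sum_{j\in S}x_j)$ with $|S|=s$ are $2\pi s$-Lipschitz and satisfy Assumption 4 with $\delta$ depending only on $\kappa$. Any statistical query algorithm with tolerance $t$ that recovers each such $S$ with probability at least $1/2$ needs at least
$$\frac{t^2}{110}\Big\{\frac12\binom{N_\rho}{s}-1\Big\}$$
queries, even if it knows the design.

**Corollary 4:** For a sequence of such designs indexed by $p$, with $\kappa$ fixed, put
$$d=\lim_{\rho\downarrow0}\ \limsup_{p\to\infty}\frac{\log N_\rho}{\log p}.$$
Call $e\ge0$ achievable if, for all $L$ and $\delta$, some algorithm with constant tolerance and $O(p^e)$ queries recovers $S$ for all $L$-Lipschitz $f^*$ under Assumptions 1 and 4. The infimum $e(s)$ of the achievable exponents satisfies
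$$sd\le e(s)\le sd+1 .$$
In particular, the exponent stays bounded as the order of interaction grows if and only if $d=0$.

### 4.3. Result for group variable selection

Given groups of variables, possibly overlapping, select those that meet $\hat S$. Under the conditions of Theorem 2 these are exactly the groups that meet $S$, with the same probability.

## 5. Examples

The examples are analytical. We report no numerical experiments.

### 5.1. Designs

**Case 1: equicorrelation.** Map the simulated covariates of Ye & Sun (2018) to $[0,1]$ by their distribution functions. Theorem 2(b) applies with $\kappa=\rho=1/2$.

**Case 2: factor models.** Under Assumption 5, suppose $\Sigma\succeq\Lambda\Lambda^T$, where $\Lambda$ has $r$ columns and every row has squared norm at least $c$. The loadings may have any signs, and the residuals may be correlated. Any $N\times N$ principal submatrix of $\Sigma$ has top eigenvalue at least $cN/r$. If its off-diagonal entries are below $\rho$ in absolute value, that eigenvalue is at most $1+\rho N$. Thus $N_\rho\le2r/c$ for $\rho=c/(2r)$, and selection takes time nearly linear in $p$.

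**Case 3: blocks.** With $p^d$ independent blocks, each having equicorrelation $1/2$, we get $N_\rho=p^d$ for $\rho\le1/2$. Every $d\in[0,1]$ therefore occurs in Corollary 4.

**Case 4: zero inflation.** Let $x_j=\eta_j\tilde x_j$, where $\tilde{\boldsymbol x}$ has an arbitrary law on the cube. Independently of $\tilde{\boldsymbol x}$, draw a rate $\theta$ uniformly from $[0,1]$, and then $\eta_j$ i.i.d. Bernoulli$(\theta)$.

To construct $Q$, draw $(\eta_S,\tilde{\boldsymbol x})$ conditionally on $D$. Independently draw $\theta$ uniformly from $[\alpha/2,\alpha]$, and draw the other $\eta_j$ with that rate. The likelihood ratio is at most $(2/\alpha)^{s+1}/P(D)$. So the lower pattern satisfies Assumption 3 with $\gamma=(\alpha/2)^{s+1}\min_{P(D)>0}P(D)$.

### 5.2. What cannot be removed

**Proposition 5:** Take the design of Case 1.

(a) Let $s$ be even. If continuity of $f^*$ is dropped, or if independence of the noise is weakened to $E(\varepsilon\mid\boldsymbol x)=0$, then algorithms with constant tolerance need $\Omega(p^{s/2})$ queries. This holds with Assumption 4 in force for some $\delta$ depending only on $s$.

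(b) Let $p>s\ge2$ and let $\delta$ be small enough in terms of $s$. Any procedure that recovers $S$ with probability $3/4$, for all $1$-Lipschitz $f^*$ satisfying Assumptions 1 and 4, needs $n\ge c_s\delta^{-(s-1)/4}$.

Part (b) shows that the exponent in Theorem 2(b) has the correct order in $s$.

## 6. Related Work

**Selection with neural networks:** The oracle property of Ye & Sun (2018) requires a global minimizer and conditions on the optimal network. Dinh & Ho (2020) treat analytic deep networks in fixed dimension, also at a global minimizer. Theorem 2 needs no optimization oracle and covers regression functions given by networks of any depth with continuous activations. In exchange, it restricts the design. Comminges & Dalalyan (2012) study the statistical limits of unstructured selection, using a search over subsets.

**Fast detection of interactions:** Ruan et al. (2021) recover main effects and hierarchical interactions from $n\sim\log p$ observations without global optimization. Liu & Ruan (2020) detect interactions with a nonconvex dependence measure, and Du et al. (2025) use the second order Stein formula. Fan et al. (2016) screen a transformed response in quadratic models, and Fan et al. (2024) screen conditionally on estimated factors. To our knowledge, no earlier method is proved to recover every continuous function on these designs in time whose exponent in $p$ is free of $s$.

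**Distributions that make juntas easy:** The closest ideas are in learning theory. Arpe & Mossel (2010) learn Boolean juntas from several product distributions with different biases. Kalai et al. (2009) learn shallow decision trees under a particular symmetric, nonuniform distribution on the Boolean cube. The insight that a varying common bias defeats parity is theirs. Our results allow continuous variables, unknown noise and unknown dependence without product structure, and they characterize the cost design by design.

Smoothed analyses (Kalai et al., 2009; Cornacchia et al., 2025; Chandrasekaran & Klivans, 2025) fix the function before randomly perturbing the distribution. Here the function may be chosen with full knowledge of the design.

**Other related literature:** The doubling argument follows Littlestone (1988) and Clarkson (1995). The lower bounds use the standard near-orthogonality argument for statistical queries (Blum et al., 1994; Feldman et al., 2017). Estimating $\Sigma$ through Kendall's tau is also standard (Liu et al., 2012).

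## 7. Conclusion

For well conditioned Gaussian copulas, the statistical query cost of unstructured variable selection is governed by the number of nearly uncorrelated variables. When that number is bounded, every continuous regression function admits exact selection from $O(\log p)$ observations in nearly linear time. Our constants are far too large for practical use, and the computational lower bounds concern statistical query algorithms only. Reducing the exponent $s^5$ in Theorem 2(a) and closing the unit gap in Corollary 4 remain open.

# Supplementary Material

## A. Proof of Theorem 1

Put $\Delta=\alpha\tau m^{-s}$, and note that $\tau\le\gamma\delta/1800$.

**Lemma 1:** With probability at least $1-\zeta$,
$$|(\mathbb P_n-\mathbb P)[g(y)\,1_D\,b\,q_\pi]|\le\Delta$$
simultaneously for the following choices:

- $g$ is a coordinate of $\psi$, and $D$ is a $T$-cell with $|T|\le s$;
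- $b$ is the constant $1$ or one of the $2p$ indicators $1\{x_j\notin I_1\}$, $1\{x_j\notin I_m\}$;
- $\pi$ is any nonnegative weighting of these $2p$ indicators with total mass at most $1$.

*Proof.* Fix $(g,D,b)$ and let $U=g1_Db\in[-1,1]$. Then $Uq_\pi-U$ is a $1/(4\alpha)$-Lipschitz function of the weighted sum of indicators, and it vanishes when that sum is zero.

The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) says that applying $K$-Lipschitz maps that fix zero multiplies the expected absolute Rademacher supremum by at most $2K$. For the weighted sums, that supremum is attained at a single indicator, so its expectation is at most $\sqrt{2\log(4p)/n}$. Symmetrization gives
$$E\sup_\pi|(\mathbb P_n-\mathbb P)[Uq_\pi]|\le n^{-1/2}+\alpha^{-1}\sqrt{2\log(4p)/n}.$$
By the bounded difference inequality, the supremum exceeds its mean by $\sqrt{2u/n}$ with probability at most $e^{-u}$. A union bound over at most $(2k+1)(pm+1)^s(2p+1)$ triples finishes the proof. ∎

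From now on we work on this event and use nothing else about the sample. Taking $\pi=0$ shows that $\mathbb P_n(D)$ has error at most $\Delta$ and $\mathbb P_n[e^{iy}1_D]$ has error at most $2\Delta$.

Let $\chi(u)=Ee^{iu\varepsilon}$. For $|u|\le1$ we have $|\chi(u)|\ge1-u^2/2\ge1/2$. Write $\chi_1=|\chi(1)|$.

If $F,F'\in[-1,1]$ are i.i.d., then $1-|Ee^{iF}|^2=E\{1-\cos(F-F')\}$. Also $u^2/3\le1-\cos u\le u^2/2$ for $|u|\le2$. By independence of the noise, every cell of positive probability therefore satisfies
$$\tfrac16\mathrm{Var}(f^*\mid D)\le\chi_1-|E(e^{iy}\mid D)|\le\mathrm{Var}(f^*\mid D).\tag{1}$$
Summing over $T$-cells, define $H(T)=\sum_D|\mathbb P[e^{iy}1_D]|$ and $V(T)=\sum_DP(D)\mathrm{Var}(f^*\mid D)$. Then
$$R(T)\le V(T),\qquad \tfrac16V(T)\le\chi_1-H(T)\le V(T),\qquad V(S)\le\omega^2/4.\tag{2}$$

In the next two lemmas, the pattern satisfies Assumption 3, $T\subseteq S$, and $V(T)\ge\delta/12$. By (2), $T\ne S$.

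**Lemma 2:** Let $D$ be the cell chosen by Algorithm 1. For every probability vector $\pi$ on $J$ with $\pi(S)\le\alpha$, some $j\in S\setminus T$ has $\ell_j\ge6ks$.

*Proof.* **The chosen cell.** Each $T$-cell is a union of $S$-cells, so its probability is $0$ or at least $\gamma$. The algorithm thus compares exactly the cells of positive probability. It estimates each $|E(e^{iy}\mid D)|$ within $6\Delta/\gamma$. Some cell has conditional variance at least $\delta/12$, so (1) gives, for the chosen cell,
$$\mathrm{Var}(f^*\mid D)\ge\delta/72-12\Delta/\gamma\ge\delta/100 .$$

Let $D_0\subseteq D$ be the $S$-cell in which all variables of $S\setminus T$ are dropped out, and let $c$ be a value of $f^*$ on $D_0$. Since $E\{(f^*-c)^2\mid D\}\ge\delta/100$, some $S$-cell $D_1\subseteq D$ of positive probability contains a point where $|f^*-c|\ge\sqrt\delta/10$. By Assumption 2,
$$|f^*-c|\ge\sqrt\delta/12\ \text{ on }D_1,\qquad|f^*-c|\le\omega\ \text{ on }D_0 .$$

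**Removing the noise.** Put
$$h(\boldsymbol x)=\sin^{2k}\Big(\frac{f^*(\boldsymbol x)-c}{2k}\Big)\ge0 .$$
Since $\sin u\ge5u/6$ on $[0,1]$, we have $h\ge2\tau/\gamma$ on $D_1$. Assumption 2 gives $h\le(\omega/(2k))^{2k}\le\tau/2$ on $D_0$.

The binomial theorem gives $h=\sum_{|l|\le k}a_le^{il(f^*-c)/k}$ with real $a_l=a_{-l}$ and $\sum|a_l|=1$. The real trigonometric polynomial
$$\sum_{|l|\le k}\frac{a_l\,e^{il(y-c)/k}}{\chi(l/k)}$$
equals $u^T\psi(y)$ for a vector $u$ with $\|u\|_2\le2$. Its conditional mean given $\boldsymbol x$ is $h(\boldsymbol x)$. The vector $u$ is used only in this proof.

**A relevant variable stands out.** Let $Z=\mathbb P[hq_\pi1_D]$ and $Z_j=\mathbb P[hq_\pi1_DB_j]\in[0,Z]$. Take $Q$ from Assumption 3 for $D_1$. Then $Q[\sum_j\pi_jB_j]\le2\alpha$, so $Qq_\pi\ge1/2$ and
$$Z\ge\gamma\,Q[hq_\pi]\ge\tau .$$
On $D\setminus D_0$, some $j\in S\setminus T$ has $B_j=1$. Hence $\sum_{j\in S\setminus T}Z_j\ge Z-\tau/2\ge Z/2$, and some $j^*\in S\setminus T$ has $Z_{j^*}\ge Z/(2s)$.

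On the other hand, $\sum_j\pi_jB_j\le4\alpha$ wherever $q_\pi>0$. Therefore
$$\sum_j\pi_jZ_j^2\le Z\sum_j\pi_jZ_j\le4\alpha Z^2 .$$
Lemma 1 gives $|u^T\hat v_j-Z_j|\le2\sqrt{2k+1}\,\Delta\le\sqrt\alpha\,Z$ for all $j$. It follows that $u^T\hat v_{j^*}\ge Z/(3s)$ and
$$u^TGu\le(3\sqrt\alpha Z)^2+\alpha\tau^2\le10\alpha Z^2 .$$
By the Cauchy–Schwarz inequality,
$$\ell_{j^*}\ge\frac{(u^T\hat v_{j^*})^2}{u^TGu}\ge\frac1{90s^2\alpha}=6ks.\qquad∎$$

**Lemma 3:** The list returned by Algorithm 1 meets $S\setminus T$.

*Proof.* Suppose not. Then $S\setminus T$ stays in the pool for all $M$ steps. Let $M_1$ of them be doubling steps and $M_2$ be removals.

A removal multiplies the total weight of the pool by at most $1-\alpha/s$. In a doubling step,
$$\sum_j\pi_j\ell_j=\mathrm{tr}\Big(G^{-1}\sum_j\pi_j\hat v_j\hat v_j^T\Big)\le2k+1 .$$
The doubled variables thus have $\pi$-mass at most $1/(2s)$. In such a step $\pi(S)\le\alpha$, so by Lemma 2 a member of $S\setminus T$ is doubled. Some member ends with weight at least $2^{M_1/s}$, which gives
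$$2^{M_1/s}\le p\,\Big(1+\frac1{2s}\Big)^{M_1}\Big(1-\frac\alpha s\Big)^{M_2}.$$
Hence $\alpha M\le(\log2-\frac12)M_1+\alpha M_2\le s\log p$, contradicting the definition of $M$. ∎

*Proof of Theorem 1.* Applying Lemma 3 repeatedly from the root, we find a node $T_0\subseteq S$ with $V(T_0)<\delta/12$. Let $\lambda=\delta/(24s)$. Every node has $|\hat H-H|\le2m^s\Delta\le\lambda/4$. By the choice of $\hat S$ and (2),
$$\tfrac16R(\hat S)\le\chi_1-H(\hat S)\le V(T_0)+\lambda s+\lambda/2<\delta/6 .$$

Under Assumption 4, it follows that $T_0=S$ and $\hat S\supseteq S$. A strict inclusion would require $\hat H(\hat S)-\hat H(S)\ge\lambda$. By (2), this difference is at most $\omega^2/4+\lambda/2<\lambda$. So $\hat S=S$.

Each tree has at most $2M^{s-1}$ expanded nodes, each taking $M$ steps of cost $O(k^3np)$. It has at most $2M^s$ nodes, each scored at cost $O(s(n+m))=O(np)$. ∎

## B. Proof of Theorem 2

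**Lemma 4:** Let Assumption 5 hold and let $\Sigma\succeq bb^T$. Consider a pattern with $J\supseteq S$ such that, for each $j\in J$, either $b_j\ge\beta$ and $O_j=I_1$, or $b_j\le-\beta$ and $O_j=I_m$. Here $\beta\in(0,1]$. Then Assumption 3 holds for every
$$\gamma\le(\kappa\alpha/m)^{E},\qquad E=Cs/(\kappa\beta^2).$$

*Proof.* Since $\Sigma\succeq(bb^T+\kappa I)/2$, we can write
$$\boldsymbol z=\xi b/\sqrt2+\sqrt{\kappa/2}\,\boldsymbol e+\boldsymbol r .$$
Here $\xi\sim N(0,1)$, $\boldsymbol e\sim N(0,I)$ and the centered Gaussian vector $\boldsymbol r$ are independent. Also $|b_j|\le1$ and $\mathrm{Var}(r_j)\le1$.

Put $q=\kappa/m\le1/2$ and $t=\sqrt{2\log(1/(q\alpha))}$, so that $\Phi(-t)\le q\alpha/2$. Each $x_j$ falls in each interval $I_l$ with probability at least $q$. Thus $z_j\le-t$ implies $x_j\in I_1$, and $z_j\ge t$ implies $x_j\in I_m$.

Fix an $S$-cell. For $j\in S$, it restricts $z_j$ to an interval whose intersection with $[-t,t]$ has Gaussian mass at least $q/2$. That intersection contains an interval $K_j$ of length $q$.

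Define $Q$ as follows. Independently, draw $\xi$ uniformly from $[-5t/\beta-1,-5t/\beta]$, draw $\boldsymbol e_{S^c}$ from its own law, and draw $\boldsymbol r$ conditionally on $\|\boldsymbol r_S\|^2\le2s$. The last event has probability at least $1/2$. Given these, choose $\boldsymbol e_S$ so that $\boldsymbol z_S$ is uniform on $\prod_{j\in S}K_j$.

Under $Q$, the point $\boldsymbol x$ lies in the given cell. Let $j\in J\setminus S$ with $b_j>0$. Then $\xi b_j/\sqrt2\le-3t$, so $z_j\le-t$ unless $e_j>t$ or $r_j>t$. This exception has $Q$-probability at most $3q\alpha/2\le\alpha$. The case $b_j<0$ is symmetric.

On the support of $Q$ we have $|\xi|\le6t/\beta$ and $|e_j|\le\sqrt{2/\kappa}\,(7t/\beta+|r_j|)$ for $j\in S$. Hence $\|\boldsymbol e_S\|^2\le204st^2/(\kappa\beta^2)$. The likelihood ratio of $(\xi,\boldsymbol e,\boldsymbol r)$ under $Q$ is at most
$$2(2\pi)^{(s+1)/2}q^{-s}\exp\{(\xi^2+\|\boldsymbol e_S\|^2)/2\}\le(q\alpha)^{-E}.$$
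The same bound passes to the law of $\boldsymbol x$. ∎

*Proof of Theorem 2.* **A good pattern.** If $b=\Sigma c$ with $\|c\|_1\le1$, then $c^T\Sigma c\le1$, and the Cauchy–Schwarz inequality gives $\Sigma\succeq bb^T$. In case (b), take $b$ to be the first column of $\Sigma$. Lemma 4 then applies to the lower pattern with $\beta=\rho$.

In case (a), put $\beta=\rho/(16s^2)$. We have $E\hat K_{ij}=\frac2\pi\arcsin\Sigma_{ij}$. By Hoeffding's inequality, all entries of $\hat\Sigma$ are within $\beta$ of those of $\Sigma$ with probability at least $1-\zeta/2$. On this event, distinct anchors have absolute correlation below $\rho$, so there are at most $N_\rho$ of them. Every variable has absolute correlation at least $\rho/2$ with some anchor, possibly itself.

Choose $i_1,\dots,i_s$ to include such an anchor for each $j\in S$, and draw $a_1,\dots,a_s$ independently and uniformly from $\{0,\dots,s\}$. Fix $j\in S$ and all coefficients except that of its anchor. At most one value of the remaining coefficient gives $|\sum_la_l\Sigma_{j,i_l}|<\rho/4$. The probability that this happens for some $j\in S$ is therefore at most $s/(s+1)$.

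So for some choice of coefficients, $b_j=s^{-2}\sum_la_l\Sigma_{j,i_l}$ satisfies $|b_j|\ge4\beta$ throughout $S$. Since $|\hat b_j-b_j|\le\beta$ and $J=\{j:|\hat b_j|\ge2\beta\}$, the corresponding pattern meets the conditions of Lemma 4.

**Tuning.** For Lipschitz $f^*$, take
$$k=\lceil2E\rceil,\qquad m=\Big\lceil\frac{3600L^2s}{\delta\kappa\alpha}\Big\rceil,\qquad\gamma=m^{-k}.$$
Since $\kappa\alpha\ge1/m$, Lemma 4 gives Assumption 3. With $\omega=L/m$, we have $\omega\le\sqrt\delta/(60\sqrt s)$ and $15\omega/\sqrt\delta\le m^{-1/2}/4$. This gives Assumption 2.

Each of $k$, $m$ and $1/\alpha$ is at most $(2Ls/(\delta\kappa\rho))^C$, and $k\ge s$. The sample size in Theorem 1, at level $\zeta/2$, is thus at most $(2Ls/(\delta\kappa\rho))^{Ck}\log(p/\zeta)$. Substituting the two values of $\beta$ gives the stated bounds.

**Cost.** We have $k\le(2s/(\kappa\rho))^C$ and $M\le Cks^4\log p$. In case (a) there are at most $((s+1)N_\rho)^s$ patterns. Only correlations with anchors need to be computed, at cost $O(npN_\rho)$. The operation counts follow from Theorem 1.

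**Continuous functions.** Fix $m$ so large that $\omega\le\sqrt\delta/(60\sqrt s)$, and put $\gamma=(\kappa\alpha/m)^E$. As $k$ grows, $\gamma$ decreases polynomially, while $(15\omega/\sqrt\delta)^{2k}\le16^{-k}$. Assumption 2 therefore holds for some $k$ independent of $n$ and $p$. ∎

**Lemma 5:** If $f^*$ is continuous and Assumption 5 holds, then Assumption 4 holds with $\delta>0$ depending only on $f^*$, $s$, $\kappa$ and the marginals on $S$.

*Proof.* Write $\boldsymbol z=\sqrt\kappa\,\boldsymbol e+\boldsymbol r$ with $\boldsymbol e\sim N(0,I)$ independent of $\boldsymbol r$. Let $g(\boldsymbol z_S)$ denote $f^*$ in the latent coordinates. For $j\in S$, let $\boldsymbol e'$ be $\boldsymbol e$ with coordinate $j$ resampled, and put
$$\Gamma_j(v)=\tfrac12E\{g(v+\sqrt\kappa\,\boldsymbol e_S)-g(v+\sqrt\kappa\,\boldsymbol e_S')\}^2 .$$
Since $g$ is bounded, continuous and depends on coordinate $j$, the function $\Gamma_j$ is continuous and everywhere positive. If $j\notin T$, conditioning on $(\boldsymbol r,\boldsymbol e_{-j})$ gives
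$$R(T)\ge E\Gamma_j(\boldsymbol r_S)\ge\tfrac12\min_{\|v\|^2\le2s}\Gamma_j(v)>0.\qquad∎$$

## C. Proofs of the lower bounds

**Lemma 6:** Let $P_1,\dots,P_K$ have densities $1+U_1,\dots,1+U_K$ with respect to $P_0$. Suppose $E_0U_a^2\le55$ and $|E_0U_aU_b|\le t^2/2$ for $a\ne b$. Identifying every $a$ with probability at least $1/2$ requires at least $t^2(K/2-1)/110$ queries of tolerance $t$.

*Proof.* Suppose a query $g$ has $|E_0gU_a|>t$ for $r\ge1$ indices. Summing over them with suitable signs gives
$$r^2t^2<E_0\Big(\sum\pm U_a\Big)^2\le55r+r^2t^2/2,$$
so $r<110/t^2$.

Fix the randomness of an algorithm that makes at most $\nu$ queries, and answer each query by its mean under $P_0$. These answers are valid for all but $110\nu/t^2$ indices, and they lead to a single output. Against an oracle that gives this answer whenever it is valid, the success probability averaged over $a$ is at most $(1+110\nu/t^2)/K$. ∎

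*Proof of Theorem 3.* Given $\boldsymbol z_{-j}$, the variable $z_j$ is normal with variance in $[\kappa,1]$. Its conditional mean lies in $[-2,2]$ with probability at least $3/4$. On that event, $x_j$ has conditional density at least $c(\kappa)>0$ on $[1/4,3/4]$. The variance of $\cos(2\pi x+\theta)$ under the uniform law on this interval is bounded below uniformly in $\theta$. This proves the claim about Assumption 4.

Restrict $S$ to the $s$-subsets of a set that attains $N_\rho$. Let $\phi$ be the standard normal density. Under $P_0$, let $\boldsymbol x$ follow the design and let $y$ be independent of it, with density $\bar\phi(y)=\int_0^1\phi(y-\cos2\pi u)\,du$. Then $U_S=\phi(y-f_S)/\bar\phi(y)-1$, and
$$E_0U_SU_{S'}=E\,W(f_S,f_{S'})-1,\qquad W(a,b)=\int\frac{\phi(y-a)\phi(y-b)}{\bar\phi(y)}\,dy .$$
Jensen's inequality and the identity $\int\phi(y-a)\phi(y-b)/\phi(y-c)\,dy=e^{(a-c)(b-c)}$ give $0\le W\le e^4<55$ on $[-1,1]^2$.

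Let $S\ne S'$. If the variables were independent, a coordinate in $S\setminus S'$ would make $\sum_{j\in S}x_j$ uniform modulo $1$ and independent of $f_{S'}$. Then $EW=1$.

The actual correlation matrix on $S\cup S'$ is within $2s\rho\le1/2$ of the identity in Frobenius norm. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the Kullback–Leibler divergence from independence is at most $2s^2\rho^2$. By Pinsker's inequality, the total variation distance is at most $s\rho$. Hence $|E_0U_SU_{S'}|\le55s\rho=t^2/2$, and Lemma 6 applies. ∎

*Proof of Corollary 4.* The lower bound follows from Theorem 3, since $N_\rho$ is nondecreasing in $\rho$.

For the upper bound, the proof of Theorem 1 uses only that each requested average is within $\Delta$ of its mean, and $\Delta$ does not depend on $p$. With uniform marginals, the correlations can also be obtained by queries, because
$$E\,\mathrm{sign}\{(x_i-\tfrac12)(x_j-\tfrac12)\}=\tfrac2\pi\arcsin\Sigma_{ij}.$$
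For each fixed $\rho$, the method is therefore a statistical query algorithm with constant tolerance and $O(p(N_\rho\log p)^s)$ queries. Let $\rho$ decrease to zero. ∎

*Proof of Proposition 5.* (a) Arrange the variables in $\lfloor p/2\rfloor$ disjoint pairs. For a set $\mathcal A$ of $s/2$ pairs, put $g_{\mathcal A}=\prod_{(i,j)\in\mathcal A}(x_i-x_j)$. In both constructions below, $y$ is independent of $\boldsymbol x$ under $P_0$.

For the first claim, take $y=\mathrm{sign}(g_{\mathcal A})+\varepsilon$ with $\varepsilon\sim N(0,1)$, and give $y$ the density $\{\phi(y-1)+\phi(y+1)\}/2$ under $P_0$. Then $U_{\mathcal A}=\mathrm{sign}(g_{\mathcal A})\tanh y$.

For the second, take $y=\pm1$ with conditional mean $g_{\mathcal A}$, and let $y$ be a fair sign under $P_0$. Then $U_{\mathcal A}=yg_{\mathcal A}$.

In both cases $|U_{\mathcal A}|\le1$. Swapping the members of a pair in $\mathcal A\setminus\mathcal A'$ preserves $P_0$ and changes the sign of $U_{\mathcal A}U_{\mathcal A'}$. These functions are thus orthogonal, and Lemma 6 applies. By exchangeability, the positive numbers $R(T)$ in Assumption 4 range over a finite set that does not depend on $p$.

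(b) Split $[1/4,3/4]^{s-1}$ into $K^{s-1}$ equal cubes. For $j\in\{s,s+1\}$ and $(x_1,\dots,x_{s-1})$ in cube $v$, put
$$f^*(\boldsymbol x)=\frac1{4\pi sK}\prod_{i<s}\big|\sin\{2\pi K(x_i-\tfrac14)\}\big|\,\cos(\theta_v+4\pi x_j),$$
and let $f^*=0$ elsewhere. For any phases $\theta_v$, this function is $1$-Lipschitz, with $S=\{1,\dots,s-1,j\}$.

Under the uniform law on $[1/4,3/4]^s$, its mean conditional variance in any one relevant coordinate is at least $c_sK^{-2}$. The joint density of any set of at most $2s$ variables is bounded above and below by constants depending on $s$ when all of them lie in $[1/4,3/4]$. So Assumption 4 holds with $\delta=c_s'K^{-2}$.

Draw the phases independently and uniformly from $[0,2\pi]$. Given the covariates, the law of the responses does not depend on $j$ unless two observations fall in the same cube. That event has probability at most $C_sn^2K^{1-s}$. Success with probability $3/4$ for both values of $j$ requires this bound to be at least $1/2$. Taking $K=\lfloor\sqrt{c_s'/\delta}\rfloor$ proves the claim. ∎
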